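# The Second-Order Price of Splitting a Composite Regularizer under Additive Gradient Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic solvers for composite regularization replace the proximal step of the regularizer by proximal steps of its components. In existing bounds for the proximal average, this costs $O(T^{-3/2})$ after $T$ iterations on general convex problems, and $O(T^{-2}\log T)$ on strongly convex ones. We show that neither rate can be combined with the optimal constant in the variance term. We consider Lipschitz components, losses that are known up to a linear term, and unrestricted dimension. Each iteration provides one sample and one proximal call per component. Under unbiased noise of bounded variance, not necessarily identically distributed, splitting raises the minimax objective error by $\Theta(T^{-5/6})$ on general convex problems and by $\Theta(T^{-4/3})$ on strongly convex problems. With i.i.d. Gaussian samples, the increases are $\Omega(T^{-1})$ and $\Omega(T^{-3/2})$, and a new algorithm attains the latter up to a factor $\log^2T$. The lower bounds hold for all randomized methods.

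## 1 Introduction

Many learning problems take the form

$$\min_x\ \mathbb E[f(x,\xi)]+r(x),\qquad r=\sum_{k=1}^Kw_kr_k, \tag{1}$$

where $f$ is a convex loss and the $r_k$ are convex penalties. The overlapping group lasso and the graph-guided fused lasso are typical cases. In these models, the proximal problem

$$\mathrm M^\eta_{r_k}(y)=\min_x\ \frac{\|x-y\|^2}{2\eta}+r_k(x)$$

has an explicit solution $\mathrm P^\eta_{r_k}(y)$, whereas the same problem for $r$ does not. Stochastic solvers therefore *split* the regularizer and call each $\mathrm P^\eta_{r_k}$ once per iteration. Examples include stochastic ADMM [10, 12] and stochastic three-operator splitting [15, 16].

Building on Yu's work on the proximal average [14], Zhong and Kwok [17] proposed an accelerated method of this kind, PA-ASGD. Their bounds attribute an error of $O(T^{-3/2})$ to splitting on general convex problems, and $O(T^{-2}\log T)$ on strongly convex ones. These improve on the $O(T^{-1})$ terms for ADMM and smoothing.

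However, each of these terms is added to a larger variance term whose constant is not sharp. Part of the cost of splitting could be hidden in that constant. The known lower bounds for component proximal oracles [13] do not decide this, since they eventually fall below the statistical error.

In this paper, we measure the *price of splitting* directly, as the minimax error with splitting minus the minimax error without it. We do so for Lipschitz components and losses that are known up to a linear term, in unrestricted dimension. Table 1 gives the results.

**Table 1:** Price of splitting for large $T$. Here $\sigma^2$ is the noise variance, $L$ the Lipschitz parameter, $D$ a bound on the solution, and $\mu$ the strong convexity modulus.

| | general convex | strongly convex |
|---|---|---|
| splitting term in [17] | $L^2D/(\sigma T^{3/2})$ | $L^2\log T/(\mu T^2)$ |
| price, unbiased noise of bounded variance | $\Theta(\sigma^{1/3}L^{2/3}D/T^{5/6})$ | $\Theta(\sigma^{4/3}L^{2/3}/(\mu T^{4/3}))$ |
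| price, i.i.d. Gaussian noise | $\Omega(LD/T)$ | $\Omega(\sigma L/(\mu T^{3/2}))$, tight up to $\log^2T$ |

The theorems of [17] are not contradicted. Our results limit how far they can be improved: as the variance constant approaches its optimal value, the splitting constant must diverge. For noise of bounded variance, we determine the order of this divergence. To our knowledge, these are the first lower bounds on the excess error caused by splitting over the sharp statistical error.

Section 2 sets up the model and reviews earlier work. Section 3 presents the construction, the algorithms and the theorems, and Section 4 concludes. The proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $F^*$ for the conjugate of $F$, and $[a]_+=\max\{a,0\}$. The letter $C$ denotes absolute constants, which may change from line to line.

## 2 Background and Related Work

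### 2.1 Problem Formulation

We study the instance of (1) given by

$$\min_{x\in\mathbb R^d}\ \phi(x)\equiv f_0(x)-\langle\theta,x\rangle+r(x), \tag{2}$$

under the following assumptions.

**A1** The loss is $f(x,\xi)=f_0(x)-\langle\xi,x\rangle$. The function $f_0$ is known, differentiable and $\mu$-strongly convex, with $\mu\ge0$. If $\mu=0$, then $\phi$ has a minimizer $x^*$ with $\|x^*\|\le D$.

**A2** The weights $w_k$ are positive and sum to one. Each $r_k$ is convex and $L_k$-Lipschitz, with $\sum_kw_kL_k^2\le L^2$.

**A3** The samples satisfy $\mathbb E[\xi_t\mid\xi_1,\dots,\xi_{t-1}]=\theta$ and $\mathbb E\|\xi_t-\theta\|^2\le\sigma^2$, where $\theta$ is unknown.

Under A1, observing a stochastic gradient is the same as observing a sample. The assumption covers signal denoising. It also covers least squares and logistic regression with a fixed design and freshly drawn responses. A2 is the assumption of [17]. A3 is the usual noise condition in stochastic approximation (see, e.g., [3]), and does not require identical distributions. We also consider a special case of it.

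**A3′** The samples are i.i.d. $\mathcal N(\theta,\Sigma)$, where $\Sigma$ is known and $\operatorname{tr}\Sigma\le\sigma^2$.

In iteration $t$, a *split method* receives $\xi_t$. It may then query each $r_k$ once, in any order. A query is a pair $(y,\eta)$, and the answer is $\mathrm P^\eta_{r_k}(y)$ together with $\mathrm M^\eta_{r_k}(y)$. After $T$ iterations, the method outputs $\hat x$. It may be randomized, has unlimited memory and computation, and knows $T,\mu,D,L,\sigma$ and the weights.

Let $\mathcal E_T$ be the infimum over split methods of the worst-case value of $\mathbb E\phi(\hat x)-\phi(x^*)$. The worst case is over all $d$, all $K$ and all instances satisfying A1–A3. Define $\mathcal E_T^{\rm G}$ in the same way with A3′. Our bounds are expressed through

$$B_T=\begin{cases}\dfrac{\sigma D}{2\sqrt T},&\mu=0,\\[2mm]\dfrac{\sigma^2}{2\mu T},&\mu>0,\end{cases}\qquad\qquad\varepsilon=\frac{L}{\sigma\sqrt T}.$$

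Proposition 1 below identifies $B_T$ as the minimax error without splitting, up to a negligible term.

### 2.2 Known Bounds

Take a smooth loss, and omit the $O(T^{-2})$ terms. With its free parameter tuned to minimize the variance term, Theorem 1 of [17] then reads $4\sqrt6\,B_T(1+\varepsilon^2)$, where $D$ there bounds the distance of the iterates to $x^*$. Theorem 2 of [17] reads $8B_T(1+2\varepsilon^2\log T)$.

For a bounded number of components, Woodworth and Srebro [13] proved noiseless lower bounds of order $LD/T$ and $L^2/(\mu T^2)$. In our notation, these are of order $B_T\varepsilon$ and $B_T\varepsilon^2$. They bound the total error, and so say nothing about $\mathcal E_T-B_T$ when $\varepsilon$ is small.

Sharp leading constants have been studied when there is no splitting. For smooth problems, single-pass methods can match the empirical risk minimizer to first order [5, 8]. Recently, Condat and Richtárik [3] found the second-order expansion of the best worst-case error of proximal SGD over predetermined stepsizes. They use exact proximal steps and allow the whole smooth loss to be unknown, and their leading term is $\sigma D/\sqrt T$.

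### 2.3 Two Tools

The first tool is the guarantee of Lee, Park and Ryu for FISTA followed by FISTA-G.

**Lemma 1** [7] *Let $F=F_1+F_2$ have a minimizer $u^*$. Suppose that $F_1$ is convex with $\beta$-Lipschitz gradient, and that $F_2$ is closed, proper and convex. For every $m\ge1$, a deterministic method that starts at $u_0$ and takes at most $m$ proximal gradient steps finds a point $u$ with*

$$\operatorname{dist}(0,\partial F(u))\le C\beta\|u_0-u^*\|/m^2 .$$

For bounded $m$, a single proximal gradient step already gives this. The second tool is the interpolation formula of M. Riesz.

**Lemma 2** [11] *For $j=1,\dots,2n$, let $\beta_j=\frac{(2j-1)\pi}{2n}$ and $p_j=\frac1{4n^2\sin^2(\beta_j/2)}$. Then $\sum_jp_j=1$, and every real trigonometric polynomial $S$ of degree at most $n$ satisfies $S'(0)=n\sum_j(-1)^{j+1}p_jS(\beta_j)$. In particular,*

$$S'(0)^2\le n^2\sum_jp_jS(\beta_j)^2 .$$

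The use of polynomial inequalities in oracle lower bounds goes back to [9]; see [6] for a recent application to proximal iterations. To handle arbitrary methods, we adapt the reduction of Chewi et al. [2] from adaptive queries to block Krylov methods. Our version also records when each sample arrives.

## 3 The Price of Splitting

Rescaling $x$ reduces every $\mu>0$ to $\mu=1$, without changing $\varepsilon$ or the ratio of the error to $B_T$. We therefore describe the construction and the algorithms for $\mu\in\{0,1\}$.

### 3.1 Proposed Construction

The construction has an integer parameter $m$ and a fraction $h\in(0,1)$. Take $\beta_j,p_j$ from Lemma 2 with $n=4m+1$. For large $d$, decompose

$$\mathbb R^d=V_0\oplus\bigoplus_{j=1}^{2n}(V_j\oplus V_j'),\qquad V_j\cong V_j'\cong\mathbb R^{d_j},\qquad d_j=\lfloor hp_jd/2\rfloor .$$

Define orthogonal projections $P_+$ and $P_-$ that vanish on $V_0$ and act on $V_j\oplus V_j'$ as

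$$P_\pm=\begin{pmatrix}\sin^2\beta_j&\pm\sin\beta_j\cos\beta_j\\ \pm\sin\beta_j\cos\beta_j&\cos^2\beta_j\end{pmatrix}\otimes I_{d_j}. \tag{3}$$

We take $f_0=\frac\mu2\|\cdot\|^2$ and $r=\frac13(r_1+r_2+r_3)$, where

$$r_1(x)=L\|P_+x\|,\qquad r_2(x)=L\|P_-x\|.$$

The mean $\theta$ is a random vector in $V_0$. For $\mu=1$ we set $r_3=0$, so that the regularizer is a sum of two Euclidean seminorms. For $\mu=0$, the function $r_3$ is a Huber function, lowered to a cone inside a ball around $x^*$ that no method can reach (Appendix A.2). Finally, the whole instance is rotated at random.

### 3.2 Proposed Algorithms

Let $R=f_0-\frac\mu2\|\cdot\|^2+r$, which is convex, and define the gap

$$G(x,u)=R(x)+R^*(u)-\langle u,x\rangle\ge0 .$$

By the definition of the conjugate,

$$R(x)-R(z)\le\langle u,x-z\rangle+G(x,u)\quad\text{for all }z. \tag{4}$$

Both algorithms use the following subroutine. As in [1], it works on the dual of a proximal problem.

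**Lemma 3** *Assume A1 and A2. There are an absolute constant $C_0$ and a deterministic procedure $\mathrm{Split}(y,\eta,m)$ that uses $m$ iterations and returns $(x,u)$ with*

$$x+\eta u=y,\qquad G(x,u)\le C_0\eta L^2/m^2 .$$

**Algorithm 1.** Let $\hat\theta$ be the mean of the first $T-m$ samples. Set $\eta=1$ if $\mu=1$, and $\eta=D\sqrt T/\sigma$ if $\mu=0$. Output the point $x$ returned by $\mathrm{Split}(\eta\hat\theta,\eta,m)$.

The second algorithm is for $\mu=1$ and Gaussian samples. It uses absolute constants $\alpha,b,A$, which are fixed in Appendix C. Let $J$ be the largest integer with $J4^J\varepsilon\le b^2/24$, and set

$$m_j=2^{J-j}\lceil\varepsilon T\rceil,\qquad n_0=T-4m_0,\qquad n_j=T-2m_j\ \ (1\le j\le J),$$

$$\eta_j=4^{-j},\qquad \eta=AJ^{3/2}m_0/T .$$

Write $\hat\theta_j$ for the mean of the first $n_j$ samples, and $\Delta_j=\hat\theta_j-\hat\theta_{j-1}$.

**Algorithm 2.**

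1. Compute $(x^\circ,u^\circ)=\mathrm{Split}(\hat\theta_0,1,m_0)$.
2. Draw $\zeta\sim\mathcal N(0,\Sigma/n_0)$ independently of the samples. Compute $(x',u')=\mathrm{Split}(x^\circ+\zeta+\eta u^\circ,\eta,m_0)$, and set $\psi=x^\circ+\zeta-x'$.
3. Compute $(x_0,u_0)=\mathrm{Split}(\hat\theta_0-\alpha\psi,1,m_0)$.
4. For $j=1,\dots,J$, compute
$$(x_j,v_j)=\mathrm{Split}(x_{j-1}+\Delta_j+\eta_ju_{j-1},\ \eta_j,\ m_j),\qquad u_j=(1-\eta_j)u_{j-1}+\eta_jv_j .$$
5. Output $x_J$.

Steps 1–3 occupy iterations $n_0+1,\dots,n_1$. Stage $j$ of Step 4 occupies iterations $n_j+1,\dots,n_j+m_j$. Hence Algorithm 2 is a split method.

### 3.3 Discussion

We first explain the exponents informally. Let $\delta=m/T$. On the instance of Section 3.1, a method has two options for the last $m$ samples.

- It can give them little weight. This raises the statistical error by a fraction of order $\delta$.
- It can use them. It then has only $m$ iterations to remove their noise outside $V_0$, and the regularizer raises the error by a fraction of order $\varepsilon\sqrt{h/\delta}$.

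Noise outside $V_0$ does not hinder the estimation of $\theta$, so the adversary can afford to spend only a fraction $O(\delta)$ of the total variance there. Under A3, it can spend all of this on the last $m$ samples. Then $h$ is a constant, and the two options balance at $\delta\asymp\varepsilon^{2/3}$. With identically distributed samples we have $h\asymp\delta$, and they balance at $\delta\asymp\varepsilon$.

Algorithm 1 takes the first option. Algorithm 2 discards only $O(\varepsilon T)$ samples, and adds the other late samples in blocks of decreasing size. Its analysis compares the effect of a small Gaussian increment with that of a magnified one. The comparison is poor if $R$ rises steeply just beyond the typical noise level. In that case, however, the correction $\psi$ points away from $x^*$ on average, and subtracting it pays for the loss. The random shift in Step 2 is related to randomized smoothing [4], but here it serves to reduce the estimation error.

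### 3.4 Minimax Analysis

We begin with the benchmark.

**Proposition 1** *Assume A1, A2, and either A3 or A3′. Suppose that a method may query $\mathrm P_r^\eta$ itself, any number of times that is bounded independently of $d$. Then the minimax error lies between $B_T\big(1+36/(\varepsilon T)^2\big)^{-1}$ and $B_T$.*

We compare the two models in the range

$$70\,T^{-2/3}\le\varepsilon\le1 . \tag{5}$$

For fixed $L,\sigma>0$, condition (5) holds for all large $T$. It implies $36/(\varepsilon T)^2\le\varepsilon/9000$, so the width of the interval in Proposition 1 does not affect Table 1.

#### 3.4.1 General Convex and Strongly Convex Problems

**Theorem 1** *For every $\mu\ge0$, under (5),*

$$\mathcal E_T\ge B_T\Big(1+\frac{\varepsilon^{2/3}}{800}\Big),\qquad\qquad\mathcal E_T^{\rm G}\ge B_T\Big(1+\frac{\varepsilon}{2000}\Big).$$

*Both bounds hold already for $f_0=\frac\mu2\|\cdot\|^2$ and $K=3$. The first uses independent Gaussian samples whose covariance changes once. The second uses $\Sigma=\sigma^2I/d$.*

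**Theorem 2** *Assume A1–A3, and let $1\le m\le T/2$. The expected error of Algorithm 1 is at most*

$$B_T\Big(1+\frac{2m}T+\frac{2C_0\varepsilon^2T^2}{m^2}\Big).$$

*Under (5), the choice $m=\lceil T\varepsilon^{2/3}/4\rceil$ gives $\mathcal E_T\le B_T(1+C\varepsilon^{2/3})$.*

Thus $\mathcal E_T-B_T$ has order exactly $B_T\varepsilon^{2/3}$. The same results govern bounds of the additive form used in [17].

**Corollary 1** *Fix $\mu,\sigma,D$, and let $1<c_1\le1+1/4000$.*

1. *If $\mathcal E_T\le B_T(c_1+c_2\varepsilon^2)$ for all $L$ and all $T\ge2/(c_1-1)$, then $c_2\ge1600^{-3}(c_1-1)^{-2}$. Conversely, such a bound holds with $c_2=C(c_1-1)^{-2}$.*
2. *If the same bound holds for $\mathcal E_T^{\rm G}$, then $c_2\ge4000^{-2}(c_1-1)^{-1}$.*

*Proof.* Take $T$ large, and choose $L$ so that $\varepsilon^{2/3}=1600(c_1-1)$ in part 1, or $\varepsilon=4000(c_1-1)$ in part 2. Theorem 1 then gives $c_2\varepsilon^2\ge c_1-1$. For the converse, use Theorem 2 with $m=\lfloor(c_1-1)T/2\rfloor$. ∎

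#### 3.4.2 Strongly Convex Problems with Gaussian Samples

**Theorem 3** *Let $\mu>0$. Under (5),*

$$\mathcal E_T^{\rm G}\le B_T\big(1+C\varepsilon\log^2(2/\varepsilon)\big).$$

*The bound is attained by Algorithm 2 when $\varepsilon$ is below an absolute constant, and by Algorithm 1 otherwise.*

Hence the two noise models, which share the benchmark $B_T$, have different second-order exponents under splitting.

## 4 Conclusion

For losses known up to a linear term, we determined the order of the price of splitting under noise of bounded variance. For strongly convex problems with Gaussian samples, we determined it up to logarithms. In every case considered, it is polynomially larger than the splitting terms in the bounds of [17].

Three questions remain open. For general convex problems with Gaussian samples, the relative price is only known to lie between the orders $\varepsilon$ and $\varepsilon^{2/3}$. The same gap remains for arbitrary i.i.d. noise. Finally, our lower bounds persist when the whole smooth loss is unknown, but the benchmark may then be larger, and we do not determine the price relative to it.

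## Appendix A: Proof of Theorem 1

### A.1 Parameters

Call iteration $t$ *late* if $t>T-m$, and put $\delta=m/T$.

- For $\mathcal E_T$, take $m=\lfloor T\varepsilon^{2/3}/8\rfloor$ and $h=1/400$. Let $h_t=h$ for late $t$, and $h_t=0$ otherwise.
- For $\mathcal E^{\rm G}_T$, take $m=\lfloor T\varepsilon/20\rfloor$ and $h=\delta/400$. Let $h_t=h$ for all $t$.

By (5), $m\ge1$. Hence $\delta\ge\varepsilon^{2/3}/16$ in the first case and $\delta\ge\varepsilon/40$ in the second. It suffices to prove the lower bound $B_T(1+\delta/50)$. In both cases,

$$\delta\ge\varepsilon/40,\qquad\delta^{3/2}\le\sqrt h\,\varepsilon . \tag{6}$$

Let $\theta$ be uniform on the sphere of radius $\tau=L/6$ in $V_0$. Let $\xi_t=\theta+\zeta_t$, where the $\zeta_t$ are independent centered Gaussian vectors with $\mathbb E\|\zeta_t\|^2=\sigma^2$. The vector $\zeta_t$ is isotropic on $\mathbb R^d$ if $h_t=h$, and isotropic on $V_0$ if $h_t=0$. Define

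$$v_t=(1-h_t)\sigma^2,\qquad\frac1v=\frac1{\tau^2}+\sum_{t=1}^T\frac1{v_t},\qquad\omega=\frac{mv}{v_T}.$$

By (5) and (6),

$$1\le\frac{\sigma^2}{Tv}=1+\frac1T\sum_t\frac{h_t}{1-h_t}+\frac{36}{(\varepsilon T)^2}\le1+\frac\delta{399}+\frac\delta{238}\le1+\frac\delta{100}. \tag{7}$$

It follows that $0.99\,\delta\le\omega\le1$. Fix $\chi\in(0,1)$, which will tend to one at the end.

### A.2 The Third Component

If $\mu=1$, let $r_3=0$, $c=0$ and $\rho^2=v$. Then $x^*=\theta$, and

$$\phi(x)-\phi(x^*)=\tfrac12\|x-x^*\|^2+\tfrac L3\big(\|P_+x\|+\|P_-x\|\big). \tag{8}$$

If $\mu=0$, draw $x^*$ independently and uniformly from the sphere of radius $D$ in $V_0$. Set

$$\kappa=\sqrt v/D,\qquad c=x^*-\theta/\kappa,\qquad\rho^2=D^2/2,\qquad\rho_0=\chi^2\rho .$$

Let $r_3=3H$, where

$$H_0(x)=\min_z\Big\{\tfrac L3\|z-c\|+\tfrac\kappa2\|x-z\|^2\Big\},\qquad H(x)=H_0(x)-\tfrac\kappa2\big[\rho_0-\|x-x^*\|\big]_+^2 .$$

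The function $H_0$ is convex and $L/3$-Lipschitz. It equals $\frac\kappa2\|x-c\|^2$ where $\kappa\|x-c\|\le2\tau$. Since $\kappa\rho_0\le\sqrt{v/2}<\tau$, this region contains a neighborhood of the ball $\|x-x^*\|\le\rho_0$.

On that neighborhood, $H(x)-\langle\theta,x\rangle$ is a function of $s=\|x-x^*\|$ alone, with derivative $\kappa\max\{s,\rho_0\}$. Outside the ball, $H=H_0$. Thus $H$ is locally convex everywhere, and hence convex. Its subgradients in the ball have norm at most $\tau+\kappa\rho_0<L/3$, so A2 holds. Moreover, $x^*$ minimizes $\phi$, and convexity along rays gives

$$\phi(x)-\phi(x^*)\ge\kappa\rho_0\|x-x^*\|+\tfrac L3\big(\|P_+x\|+\|P_-x\|\big). \tag{9}$$

### A.3 What a Method Can Reach

Let $O$ be an independent Haar-distributed orthogonal matrix. The method receives the samples $O\xi_t$ and has access to the functions $r_k\circ O^\top$. We fix its random seed, and assume without loss of generality that it makes all $3T$ queries.

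When $\mu=0$, we first run the method with $3H_0$ in place of $r_3$, and call this the *surrogate run*. When $\mu=1$, the surrogate run is the true run. A *word* is a product of the matrices $P_\pm$, the empty word being $I$.

**Lemma 4** *For large $d$, there are independent standard Gaussian vectors $\gamma_1,\dots,\gamma_{3T+1}$, independent of $(\theta,x^*,\zeta_1,\dots,\zeta_T)$, with the following property. Let $\mathcal W$ be the span of*

- *the vector $c$;*
- *the words of length at most $2(T-t+1)$ applied to $\xi_t$, for each $t$;*
- *the words of length at most $2T$ applied to the $\gamma_i$.*

*Then the output and all proximal points of the surrogate run lie in $O\mathcal W$.*

*Proof.* We maintain a σ-field $\mathcal F$ and a subspace $S$ with two properties.

1. The unrotated data, the transcript so far, $S$ and $O|_S$ are $\mathcal F$-measurable.
2. Given $\mathcal F$, the matrix $O$ is uniform among the orthogonal extensions of $O|_S$.

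Initially $S=\operatorname{span}\{c\}$. If $z$ is $\mathcal F$-measurable, we may add $z$ to $S$ and reveal $Oz$, and both properties persist. We treat each new sample in this way.

Suppose that the method submits a point $y$, as a query or as its output. Choose measurably a unit vector $y^\perp$ orthogonal to $OS$ with $y\in OS+\mathbb Ry^\perp$. Given $\mathcal F$, the vector $O^\top y^\perp$ is uniform on the unit sphere of $S^\perp$. Multiply it by an independent chi variable with $\dim S^\perp$ degrees of freedom, and add an independent standard Gaussian vector in $S$. The result $\gamma_i$ is standard Gaussian and independent of $\mathcal F$. Reveal $\gamma_i$ and add it to $S$. Both properties persist, and now $z=O^\top y\in S$.

The unrotated answer to the query, including its value, is $\mathcal F$-measurable. The proximal point lies in $\operatorname{span}\{z,P_\pm z\}$ for $r_1$ and $r_2$, and in $\operatorname{span}\{z,c\}$ for the third component. We add it to $S$ and reveal its image.

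Only queries to $r_1$ and $r_2$ increase word lengths, each by one. There are $2(T-t+1)$ such queries after $\xi_t$ arrives. Hence $S\subseteq\mathcal W$ throughout. ∎

### A.4 Every Reachable Point Has Large Error

Write $x\in\mathcal W$ as a combination of the spanning vectors. Let $a_0$ be the coefficient of $c$, let $a_t$ be the coefficient of $\xi_t$ itself, and put $\bar a=\sum_{t\ge1}a_t$. Let $\Pi_j$ be the projection onto $V_j$.

Nonempty words vanish on $V_0$. Therefore $\Pi_0x$ equals $a_0c+\bar a\theta+\sum_ta_t\Pi_0\zeta_t$ plus a combination of the $\Pi_0\gamma_i$.

For $j\ge1$, formula (3) shows that the $V_j\to V_j$ block of a nonempty word with $k$ sign changes is

$$\sin^2\beta_j\,(2\sin^2\beta_j-1)^k\,I .$$

Hence the coefficient of $\Pi_j\zeta_t$ in $\Pi_jx$ is $q_t(\sin^2\beta_j)$, for a polynomial $q_t$ that does not depend on $j$. It satisfies $q_t(0)=a_t$, and $\deg q_t\le2m$ for late $t$. The other terms of $\Pi_jx$ are multiples of the $V_j'$-components of the $\zeta_t$ and of the $V_j$- and $V_j'$-components of the $\gamma_i$, all viewed as vectors in $\mathbb R^{d_j}$.

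In each block, the random vectors involved are independent and rotation invariant, and their number does not depend on $d$. (In $V_0$, for $\mu=0$, we expand $c=x^*-\theta/\kappa$.) Discard those that are identically zero, and divide the rest by their root mean square lengths. By the law of large numbers, their Gram matrix tends to the identity in probability as $d\to\infty$. Also, $\mathbb E\|\Pi_0\zeta_t\|^2\to v_t$, and $\mathbb E\|\Pi_j\zeta_t\|^2\to h\sigma^2p_j/2$ for late $t$ and $j\ge1$.

Consequently, there is an event $\Omega$ with probability tending to one on which, simultaneously for all coefficients,

$$\|x-x^*\|^2\ge\chi^2Q(a),\qquad\|\Pi_jx\|^2\ge\chi^2\,\frac{h\sigma^2p_j}2\sum_{t\text{ late}}q_t(\sin^2\beta_j)^2\quad(j\ge1). \tag{10}$$

Here

$$Q(a)=\sum_{t=1}^Tv_ta_t^2+\begin{cases}\tau^2(\bar a-1)^2,&\mu=1,\\ D^2(a_0-1)^2+\tau^2(\bar a-a_0/\kappa)^2,&\mu=0.\end{cases}$$

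*The regularizer.* By (3), $\|P_+x\|^2+\|P_-x\|^2\ge2\sum_{j\ge1}\sin^2\beta_j\|\Pi_jx\|^2$. For late $t$, the trigonometric polynomial $\sin\beta\cdot q_t(\sin^2\beta)$ has degree at most $n=4m+1\le5m$ and derivative $a_t$ at zero. Write $a_{\rm late}=(a_t)_{t\text{ late}}$. Lemma 2 and (10) give

$$\tfrac L3\big(\|P_+x\|+\|P_-x\|\big)\ge\frac{\chi L\sigma\sqrt h}{15m}\,\|a_{\rm late}\|. \tag{11}$$

*The distance.* For fixed $s$, the minimum of $\sum_tv_ta_t^2+\tau^2(\bar a-s)^2$ is $vs^2$, attained at $a_t=sv/v_t$. It follows that $\min Q=\rho^2$ in both cases. The minimizer has $a_t^*=sv/v_t$, where $s=1$ if $\mu=1$, and $s=1/(2\kappa)$ if $\mu=0$. Thus

$$\|a^*_{\rm late}\|=\frac{s\omega}{\sqrt m},\qquad v_T\|a^*_{\rm late}\|^2=s^2v\omega\ge\frac{\rho^2\omega}2 .$$

Put $y=\|a_{\rm late}\|/\|a^*_{\rm late}\|$. Expanding $Q$ around its minimizer,

$$Q(a)\ge\rho^2+v_T\|a_{\rm late}-a^*_{\rm late}\|^2\ge\rho^2\Big(1+\frac\omega2(1-y)^2\Big). \tag{12}$$

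In particular, on $\Omega$, every point of $\mathcal W$ is at distance at least $\chi\rho$ from $x^*$. For $\mu=0$ this exceeds $\rho_0$. So $H$ and $H_0$ agree near every proximal point of the surrogate run, and that point satisfies the optimality condition for $H$ as well. The surrogate run and the true run therefore coincide on $\Omega$.

*Combining the two.* Let $B=v/2$ if $\mu=1$, and $B=\kappa\rho^2=D\sqrt v/2$ if $\mu=0$. In both cases $s/B\ge1/v\ge T/\sigma^2$. By (6), the right side of (11) is then at least

$$\chi B\,\frac{\omega y}{15}\cdot\frac{\sqrt h\,\varepsilon}{\delta^{3/2}}\ \ge\ \chi B\,\frac{\omega y}{15}.$$

From (8)–(12), on $\Omega$, every $x\in\mathcal W$ satisfies

$$\phi(x)-\phi(x^*)\ge\chi^3B\left(\sqrt{1+\tfrac\omega2(1-y)^2}+\frac{\omega y}{15}\right)\ge\chi^3B\Big(1+\frac\omega{30}\Big).$$

The last inequality is immediate for $y\ge\frac12$. For $y\le\frac12$, it follows from $\sqrt{1+\omega/8}\ge1+\omega/17$.

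By (7), $B\ge B_T(1-\delta/100)$. Together with $\omega\ge0.99\,\delta$, this gives $B(1+\omega/30)\ge B_T(1+\delta/50)$. The error is nonnegative outside $\Omega$, and the worst case is at least the average over $(\theta,x^*,O)$. Letting $d\to\infty$ and then $\chi\to1$ proves Theorem 1. ∎

## Appendix B: Proofs of Lemma 3, Theorem 2 and Proposition 1

**Proof of Lemma 3.** Put $f_1=f_0-\frac\mu2\|\cdot\|^2$ and $\Psi(x)=f_1(x)+\|x-y\|^2/(2\eta)$. Equip $(\mathbb R^d)^K$ with the inner product $\sum_kw_k\langle u_k,u_k'\rangle$. With $\bar u=\sum_kw_ku_k$, consider

$$F(u_1,\dots,u_K)=\Psi^*(-\bar u)+\sum_kw_kr_k^*(u_k).$$

Every component of the gradient of the first term equals $-\nabla\Psi^*(-\bar u)$. This gradient is $\eta$-Lipschitz, and computing it needs no query. By Moreau's identity, a proximal step on the second term needs one query to each $r_k$. The domain of $r_k^*$ lies in the ball of radius $L_k$, so $F$ has a minimizer of norm at most $L$.

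Apply Lemma 1 from the origin, and let $x=\nabla\Psi^*(-\bar u)$ at the resulting point. There are then $y_k\in\partial r_k^*(u_k)$ with

$$\Big(\sum_kw_k\|y_k-x\|^2\Big)^{1/2}\le\frac{C\eta L}{m^2}.$$

Return $x$ and $u=(y-x)/\eta=\nabla f_1(x)+\bar u$. Since $u_k\in\partial r_k(y_k)$, for every $z$ we have

$$r_k(z)\ge r_k(y_k)+\langle u_k,z-y_k\rangle\ge r_k(x)+\langle u_k,z-x\rangle-2L_k\|x-y_k\|.$$

Average over $k$ and add the gradient inequality for $f_1$. This gives $G(x,u)\le2\sum_kw_kL_k\|x-y_k\|$, and the Cauchy–Schwarz inequality completes the proof. ∎

**Proof of Theorem 2.** Let $e=\hat\theta-\theta$. By A3, $\mathbb Ee=0$ and

$$\mathbb E\|e\|^2\le\frac{\sigma^2}{T-m}\le\frac{\sigma^2}T\Big(1+\frac{2m}T\Big).$$

The returned pair satisfies $u=\hat\theta-x/\eta$. If $\mu=1$, then (4) gives

$$\phi(x)-\phi(x^*)\le\langle e,x-x^*\rangle-\tfrac12\|x-x^*\|^2+G(x,u)\le\tfrac12\|e\|^2+G(x,u).$$

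If $\mu=0$, put $z=x-x^*/2$. Then (4) gives

$$\begin{aligned}\phi(x)-\phi(x^*)&\le\langle e-x/\eta,\,x-x^*\rangle+G(x,u)\\&=\langle e,z\rangle-\frac{\|z\|^2}\eta+\frac{\|x^*\|^2}{4\eta}-\frac{\langle e,x^*\rangle}2+G(x,u)\\&\le\frac{\eta\|e\|^2}4+\frac{D^2}{4\eta}-\frac{\langle e,x^*\rangle}2+G(x,u).\end{aligned}$$

In both cases $\eta L^2=2B_T\varepsilon^2T^2$. Taking expectations and using Lemma 3 proves the theorem. ∎

**Proof of Proposition 1.** For the upper bound, repeat the last proof with all $T$ samples. Run Split in the final iteration with $r$ as its only component, and let its number of calls grow. The gap then tends to zero.

For the lower bound, repeat Appendix A with $V_0=\mathbb R^d$ and all $h_t=0$. Take $r=0$ if $\mu=1$, and $r=H$ if $\mu=0$. Extra queries only add finitely many vectors $\gamma_i$. Using just $Q\ge\rho^2$, we obtain the lower bound $B$, where now $\sigma^2/(Tv)=1+36/(\varepsilon T)^2$. Finally, $B\ge B_T\,Tv/\sigma^2$. ∎

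## Appendix C: Proof of Theorem 3

### C.1 Normalization

By scaling, assume $\mu=1$ and $\sigma^2=T$. Then $B_T=\frac12$ and $L=\varepsilon T$. We will choose $\alpha\le\frac14$, then $b\le\frac12$, and then $A$. Until the last step, the constants $C$ do not depend on these three.

Put $\delta_j=m_j/T$. By (5), $\varepsilon\le\delta_J\le2\varepsilon$. When $J\ge1$, its definition gives

$$\frac{b^2\varepsilon}{192J}\le\delta_0^2\le\frac{b^2\varepsilon}{6J},\qquad J\le\log(1/\varepsilon). \tag{13}$$

For $\varepsilon$ below an absolute constant, we therefore have $J\ge1$, $\eta\le1$ and $n_0\ge T/2$. For larger $\varepsilon$, Theorem 2 already gives the claim. By Lemma 3, every call of Split in Algorithm 2 has gap at most

$$\gamma=C_0\varepsilon^2/\delta_0^2 .$$

Let $u^*=\theta-x^*\in\partial R(x^*)$. For the analysis, subtract $x^*$ from all primal points and $u^*$ from all dual points, and replace $R$ by $R(x^*+\cdot)-R(x^*)-\langle u^*,\cdot\rangle$. This leaves the gaps unchanged. Now $R\ge0$ and $R^*\ge0$, and the error of a point $x$ is $\frac12\|x\|^2+R(x)$. With $e_j=\hat\theta_j-\theta$, the updates give

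$$x^\circ+u^\circ=e_0,\qquad\psi=\eta(u'-u^\circ),\qquad x_j+u_j=e_j-\alpha\psi .$$

Since $R(x_J)\le\langle u_J,x_J\rangle+G(x_J,u_J)$, the error of the output is at most

$$\tfrac12\|e_J-\alpha\psi\|^2-\tfrac12\|u_J\|^2+G(x_J,u_J). \tag{14}$$

Write $|X|=(\mathbb E\|X\|^2)^{1/2}$. Then $|e_j|\le\sqrt2$ and $|\zeta|\le\sqrt2$. Define

$$s=|u^\circ|,\qquad p=|\psi|,\qquad U=|u_J|,\qquad\Gamma=\mathbb ER(x'),\qquad Z=s+p+\max_{0\le j\le J}|u_j| .$$

All expectations below are finite. Indeed, a pair returned by Split with input $y$ and stepsize $\eta'$ satisfies $0\le R(x)+R^*(u)\le\gamma+\langle u,x\rangle$. Hence it also satisfies $\|x\|^2+\eta'^2\|u\|^2\le\|y\|^2+2\eta'\gamma$.

### C.2 The Gain from the Correction

Let $(\tilde x,\tilde u)$ be the pair that Step 1 would return if $e_0$ were replaced by $\zeta$. It has the same law as $(x^\circ,u^\circ)$, and $\tilde x+\tilde u=\zeta$. Thus

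$$\mathbb ER(\tilde x)\le\gamma+\mathbb E\langle\tilde u,\zeta\rangle\le\gamma+\sqrt2\,s,\qquad x'-\tilde x=e_0-u^\circ+\tilde u-\psi .$$

By (4), $\langle u',x'-\tilde x\rangle\ge R(x')-R(\tilde x)-\gamma$. Multiply by $\eta$, substitute $\eta u'=\psi+\eta u^\circ$, and take expectations:

$$\begin{aligned}\mathbb E\langle\psi,e_0\rangle&\ge\eta\Gamma+p^2-2sp-\eta(2\gamma+\sqrt2\,s)-\eta s(\sqrt2+2s+p)\\&\ge\eta\Gamma+\tfrac12p^2-C(s^2+\eta^2+\gamma).\end{aligned}$$

The samples after time $n_0$ are independent of $\psi$. Hence $\mathbb E\langle\psi,e_J\rangle=\frac{n_0}{n_J}\mathbb E\langle\psi,e_0\rangle$, where $\frac{n_0}{n_J}\in[\frac12,1]$. Since $\alpha\le\frac14$,

$$\tfrac12|e_J-\alpha\psi|^2\le\tfrac12|e_J|^2-\tfrac\alpha2\eta\Gamma-\tfrac\alpha8p^2+C\alpha(s^2+\eta^2+\gamma). \tag{15}$$

### C.3 One Stage

Fix $1\le j\le J$, and put

$$d_j=u_j-u_{j-1}=\eta_j(v_j-u_{j-1})=x_{j-1}+\Delta_j-x_j .$$

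The gap is nonnegative and convex in its second argument, so $G(x_j,u_j)\le G(x_j,u_{j-1})+\gamma$. Let $z$ be any point, and put $q=z-x_{j-1}-\Delta_j$. Applying (4) to $(x_j,v_j)$,

$$G(x_j,u_{j-1})-G(z,u_{j-1})\le\langle v_j-u_{j-1},x_j-z\rangle+\gamma=-\frac{\langle d_j,d_j+q\rangle}{\eta_j}+\gamma .$$

Therefore

$$G(x_j,u_j)+\frac{\|d_j\|^2}{2\eta_j}\le G(z,u_{j-1})+\frac{\|q\|^2}{2\eta_j}+2\gamma . \tag{16}$$

We now construct $z$, which is used only in the analysis. Let

$$\nu=1-\frac{n_{j-1}}{n_j},\qquad\lambda_j=\frac{b\,2^{-j}}{\sqrt J}.$$

Since $n_j-n_{j-1}\le6m_j$ and $n_j\ge T/2$, the definition of $J$ gives

$$\nu\le12\delta_j\le24\varepsilon\,2^{J-j}\le\lambda_j^2 .$$

We have $\Delta_j=\nu(\bar\zeta-e_{j-1})$, where $\bar\zeta$ is the mean noise of the samples $n_{j-1}+1,\dots,n_j$. The vector $\bar\zeta$ is independent of $(e_{j-1},u_{j-1})$. It follows that the magnified error $\tilde e=e_{j-1}+\Delta_j/\lambda_j$ is centered Gaussian with covariance

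$$\Big(1+\frac{\nu(1-2\lambda_j)}{\lambda_j^2}\Big)\frac{\Sigma}{n_{j-1}} .$$

This lies between $\Sigma/n_{j-1}$ and $2\Sigma/n_0$. We can therefore write $\tilde e=(1-\vartheta)g+\vartheta g'$ with $\vartheta\in[0,1]$, where $g$ and $g'$ are deterministic multiples of $\tilde e$ distributed as $e_{j-1}$ and $e_0+\zeta$, respectively. Comparing standard deviations,

$$\vartheta\le\frac{\nu/(2\lambda_j^2)}{\sqrt2-1}\le\frac{2\nu}{\lambda_j^2}.$$

Define $X(e)=\mathbb E[x_{j-1}\mid e_{j-1}=e]$ and $Y(e)=\mathbb E[x'\mid e_0+\zeta=e]$, and set

$$\tilde z=(1-\vartheta)X(g)+\vartheta Y(g'),\qquad z=(1-\lambda_j)x_{j-1}+\lambda_j\tilde z .$$

Note that $|e_{j-1}-x_{j-1}|=|u_{j-1}+\alpha\psi|\le Z$ and $|e_0+\zeta-x'|=|u^\circ+\psi|\le Z$. By Jensen's inequality and $R\ge0$,

$$\mathbb ER(\tilde z)\le\mathbb ER(x_{j-1})+\vartheta\Gamma,\qquad|\tilde z-\tilde e|\le Z .$$

Since $q=\lambda_j\big((\tilde z-\tilde e)+(e_{j-1}-x_{j-1})\big)$, we get $|q|\le2\lambda_jZ$. Also,

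$$-\mathbb E\langle u_{j-1},\Delta_j\rangle=\nu\,\mathbb E\langle u_{j-1},e_{j-1}\rangle\le\sqrt2\,\nu Z .$$

Hence

$$\begin{aligned}\mathbb E\big[G(z,u_{j-1})-G(x_{j-1},u_{j-1})\big]&=\mathbb E\big[R(z)-R(x_{j-1})-\langle u_{j-1},\Delta_j+q\rangle\big]\\&\le\frac{24\delta_j}{\lambda_j}\Gamma+17\delta_jZ+2\lambda_jZ^2 .\end{aligned} \tag{17}$$

### C.4 Summing the Stages

Let

$$S=\mathbb EG(x_J,u_J)+\sum_{j=1}^J\frac{|d_j|^2}{2\eta_j}.$$

With sums over $1\le j\le J$, the parameters satisfy

$$\sum_j\frac{\delta_j}{\lambda_j}=\frac{\eta}{Ab},\qquad\sum_j\delta_j\le\delta_0,\qquad\sum_j\lambda_j\le b,\qquad\sum_j\frac{\lambda_j^2}{\eta_j}=b^2 .$$

Insert (17) into (16) and sum over $j$. Using $G(x_0,u_0)\le\gamma$ and $17\delta_0Z\le bZ^2+73\delta_0^2/b$, we obtain

$$S\le3J\gamma+\frac{24\eta\Gamma}{Ab}+\frac{73\delta_0^2}b+5bZ^2 . \tag{18}$$

Next we bound $s$ and $Z$. Since $\sum_j\eta_j\le\frac13$, the Cauchy–Schwarz inequality gives $|u_j-u_J|^2\le S$ for $0\le j\le J$. Applying (4) to the pairs from Steps 1 and 3 gives $\langle u_0-u^\circ,x_0-x^\circ\rangle\ge-2\gamma$. As $x_0-x^\circ=-\alpha\psi-(u_0-u^\circ)$, this implies $\|u_0-u^\circ\|^2\le\alpha^2\|\psi\|^2+4\gamma$. Therefore

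$$s^2\le C(U^2+S+\alpha^2p^2+\gamma),\qquad Z^2\le C(U^2+S+p^2+\gamma). \tag{19}$$

Combine (14), (15) and (19), and choose $\alpha$ small enough. The expected error is then at most

$$\tfrac12|e_J|^2-\tfrac\alpha2\eta\Gamma-\tfrac\alpha{16}(p^2+U^2)+2S+\eta^2+\gamma . \tag{20}$$

By (19), we can choose $b$ so small that $5bZ^2\le\frac\alpha{64}(U^2+S+p^2+\gamma)$. Then (18) yields

$$S\le6J\gamma+\frac{48\eta\Gamma}{Ab}+\frac{146\delta_0^2}b+\frac\alpha{32}(U^2+p^2+\gamma).$$

Finally, take $A=192/(\alpha b)$ and substitute into (20). The terms in $\Gamma$, $p^2$ and $U^2$ cancel. By (13), the expected error is at most

$$\tfrac12|e_J|^2+C(J\gamma+\eta^2+\delta_0^2)\ \le\ \frac1{2(1-4\varepsilon)}+C\varepsilon J^2\ \le\ \tfrac12\big(1+C\varepsilon\log^2(2/\varepsilon)\big).$$

Since $B_T=\frac12$, this proves Theorem 3. ∎
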